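# Second-Order Bias Bounds for Light Schrödinger Bridge Filters on Changing Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the light filter of Beh, Del Moral and Jasra, which treats noiseless observations by moving particles between manifolds with fitted Schrödinger bridges. Its known bias bound is of first order in the errors of the fits. We show that a fit whose mixture weights are stationary enters the bias only at second order, with no change to the loss or to the family of potentials. For analytic models with bounded features, on products of affine subspaces and spheres, we obtain a bias that is stretched-exponentially small in the number of components, uniformly in time. On products of spheres we also treat the algorithm with $N$ particles, fitted on weighted draws. Its bias is $O(N^{-1}\log^{d+1}N)$ and its mean square error is $O(N^{-1})$, both uniformly in time, whereas the first-order bound cannot go below $N^{-1/2}$. At each fixed time, its multilevel increments have mean square error $O(\Delta_l^2/N)$, up to a term of order $N^{-2}$ times logarithms. This last result does not require the fitted parameters at the two levels to be close.

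## 1 Introduction

A filter gives the law of a hidden state conditionally on the data received so far. When the data carry no noise, this law lives on a manifold that changes with each observation. Beh, Del Moral and Jasra [1] approximate it with equally weighted particles, transported by light Schrödinger bridges [2, 3]. The bridges are fitted, and the fits create a bias. This paper is about the size of that bias.

We begin with the model and the bound of [1], and then turn to our objective, to earlier work and to our results.

### 1.1 Filtering with noiseless observations

The state lies in $\mathbb R^d$, and the data are fixed. At time $n$ they confine the state to a product $\mathsf M_n$ of affine subspaces and spheres. We use the coordinates of [1, §2]: a whitened coordinate $z$ on the affine pieces, and unit vectors on the spheres. Thus $\mathsf M_n$ is identified with $\mathbb R^{d_a}\times\prod_j\mathbb S^{d_j-1}\subset\mathbb R^m$, where $d_j\ge2$ and $m\le d$. Let $\nu_n$ be the product of the standard Gaussian law in $z$ and the uniform laws on the spheres.

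Write $Q_n(x',dx)=f_n(x|x')\nu_n(dx)$ for the transition restricted to $\mathsf M_n$, and put $w_n:=Q_n1$ and $q_n:=Q_n/w_n$. The filter obeys
$$\pi_n=\Phi_n(\pi_{n-1}),\qquad \Phi_n(\rho):=\rho Q_n/\rho(w_n).$$
It is unchanged if $f_n$ is multiplied by a constant. We also set
$$Q_{p,n}:=Q_{p+1}\cdots Q_n,\qquad G_{p,n}:=Q_{p,n}1,\qquad P_{p,n}:=Q_{p,n}/G_{p,n},\qquad \Phi_{p,n}:=\Phi_n\circ\dots\circ\Phi_{p+1}.$$
We denote the Dobrushin coefficient by $\mathrm D(\cdot)$, and $\|\mu-\mu'\|_{\rm tv}:=\sup_A|\mu(A)-\mu'(A)|$.

### 1.2 The light filter

Up to a factor depending on $x'$, a Gaussian reference transition restricted to $\mathsf M_n$ equals $e^{\langle\psi_n(x'),x\rangle}\nu_n(dx)$. The vector $\psi_n(x')$ collects the features of $x'$ [1, §2.3]. A potential $v\ge0$ defines
$$c_v(x'):=\int e^{\langle\psi_n(x'),x\rangle}v(x)\nu_n(dx),\qquad P_v(dx|x'):=\frac{e^{\langle\psi_n(x'),x\rangle}v(x)\nu_n(dx)}{c_v(x')}.$$
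The Schrödinger bridge from $\rho$ to $\eta$ is $\rho\otimes P_{v^*}$, where $v^*$ solves $\rho P_{v^*}=\eta$. We write $P^*$ and $c^*$ for $P_{v^*}$ and $c_{v^*}$.

The light bridge replaces $v^*$ by a finite mixture $v_\theta$. Each component is a tilt $e^{\langle b,\cdot\rangle}$ on the spheres, times $e^{|z|^2/2}$ times a Gaussian density in $z$. The mixture is fitted with the loss
$$\mathcal L(v)=\rho(\log c_v)-\eta(\log v).$$
The population light filter is given by $\widehat\pi_0=\pi_0$ and $\widehat\pi_n=\widehat\pi_{n-1}P_{\theta_n}$, where $\theta_n$ is fitted with $\rho=\widehat\pi_{n-1}$ and $\eta=\eta_n:=\Phi_n(\widehat\pi_{n-1})$. Its fitting error is $\delta_n:=\mathrm{KL}(\rho\otimes P^*\|\rho\otimes P_{\theta_n})$.

As in [1], condition (F) means that $0<\widehat\pi_{n-1}(w_n)<\infty$, that these bridges exist, and that $\delta_n<\infty$. Condition (W) means that $w_n$ is bounded above and away from zero for each $n\ge2$. Under both, [1, Thm. 4.2] states that
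$$|\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le\operatorname{osc}(\varphi)\sum_{p=1}^ng_{p,n}\,\mathrm D(P_{p,n})\,(\delta_p/2)^{1/2},\qquad g_{p,n}:=\frac{\sup G_{p,n}}{\inf G_{p,n}}.\tag{1.1}$$

### 1.3 Objective

The bound (1.1) is of first order in the distance between the fitted and exact bridges, and it concerns populations. It comes with no estimate of $\delta_p$. We want

1. a bias bound of second order, with explicit rates;
2. a version for the algorithm with $N$ particles, including the factor $N^{-1}$ in the variance of multilevel increments, which is left open in [1, §6].

### 1.4 Related work

The closest work is [1]. Besides (1.1), it bounds the variance of the increment between the time steps $\Delta_l=2^{-l}$ and $\Delta_{l-1}$ by $C_n\Delta_l^\beta$, with no factor $N^{-1}$. That bound needs a Lipschitz condition which fails for its sampler on spheres. It also needs the parameters at the two levels to be close, which is proved there for one component in a linear Gaussian model.

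For noisy observations, Zhao and Jasra [4] bound the bias of a learned bridge by the square root of a relative entropy. They obtain a factor $N^{-1}$ under an assumed propagation of chaos. Multilevel filters based on resampling are studied in [5] and, with a Wasserstein coupling in dimension one, in [6].

Several of our ideas have precedents:

- The gradient condition for mixture weights is due to Lindsay [7].
- Score equations are known to make smooth functionals of a maximum likelihood estimator more accurate than the estimator itself [8, 9]. The Aubin–Nitsche argument for finite elements [10] is a similar effect. The loss $\mathcal L$ differs from a mixture likelihood through its term $\rho(\log c_v)$, and it need not be convex in the weights.
- The approximation lemma combines deconvolution by Gaussian kernels [11] with the exponential accuracy of the trapezoidal rule [12].
- The semigroup decomposition comes from [13]. The sampler estimate uses the interpolation of [14], and the stability of the potentials uses Birkhoff's theorem [15], as in [16].

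### 1.5 Contributions and structure

- We bound the error of one bridge by the *square* of an approximation error plus a computable stationarity gap (Proposition 2.1). This gives Theorem 4.1, which contains (1.1) and does not need the lower bound in (W).
- For analytic models with bounded features, we show that stationary fits have a bias of order $\exp(-cK^{2/(3d)})$ with $K$ components, uniformly in time. Affine pieces are allowed (Corollary 4.3).
- On products of spheres, we bound the bias, the mean square error and the multilevel increments of the filter with $N$ particles (Theorems 4.4 and 4.5).

Section 2 treats one bridge, Section 3 specifies the algorithm, and Section 4 contains the main results. Section 5 checks the assumptions on two classes of models, and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Light Schrödinger Bridges with Stationary Weights

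In this section the source $\rho$ and the target $\eta$ are fixed, and we omit the time index.

### 2.1 The gap of a fit

Fix a *dictionary* $e_1,\dots,e_K$ of components from the family of Section 1.2, and let $\mathcal V$ be the cone of their nonnegative combinations. Adding a small multiple of $e_k$ to $v_\theta$ changes the loss at the rate $\rho(c_{e_k}/c_\theta)-\eta(e_k/v_\theta)$. We define the *gap* of $v_\theta$ by
$$\gamma:=\max_{k\le K}\Big(\frac{\eta(e_k/v_\theta)}{\rho(c_{e_k}/c_\theta)}-1\Big)_+,$$
with $\gamma:=\infty$ if one of the integrals diverges. By linearity,
$$\eta(v/v_\theta)\le(1+\gamma)\,\rho(c_v/c_\theta)\qquad\text{for all }v\in\mathcal V.\tag{2.1}$$

A gap of zero means that no component of the dictionary lowers the loss at first order. The potential $v_\theta$ need not belong to $\mathcal V$, and it may come from any optimizer. For empirical $\rho$ and $\eta$, the gap is a maximum of explicit ratios of sums.

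### 2.2 The error of one bridge

Two further quantities enter the bound. The first measures how well $\mathcal V$ approximates the exact potential and its perturbations by a test function. For $|g|\le1/2$, let
$$\omega(g):=\max_{u_0\in\{1,\,1+g,\,1-g\}}\ \inf_{v\in\mathcal V,\ v\le v^*u_0}\ \operatorname*{ess\,sup}_{x'\sim\rho}\ P^*\big((u_0-v/v^*)^2\,\big|\,x'\big)^{1/2}.$$
The second is the spectral gap of the exact bridge $\mathbb P^*:=\rho\otimes P^*$. It is the largest $\lambda\in[0,1]$ such that
$$\mathbb P^*\big[(\chi_1(x)-\chi_2(x'))^2\big]\ge\lambda\operatorname{Var}_\rho(\chi_2)\tag{2.2}$$
for all measurable $\chi_1$ and all $\chi_2\in L^2(\rho)$. Neither quantity depends on the fit.

**Proposition 2.1.** *Suppose that the bridge exists and that $\lambda>0$. For any fit with gap $\gamma$ and any measurable $g$ with $|g|\le1/2$,*
$$|\rho P_\theta(g)-\eta(g)|\le70\,\frac{\omega(g)^2+\gamma}{\lambda},\qquad\|\rho P_\theta-\eta\|_{\rm tv}\le9\Big(\frac{\omega(0)^2+\gamma}{\lambda}\Big)^{1/2}.$$

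*Proof.* The bounds are trivial unless $\gamma<\infty$ and $\omega(g)<1/2$. Take $\omega\in(\omega(g),1/2)$ and put $\varepsilon^2:=\omega^2+\gamma$. For each of the three functions $u_0$, choose $v=v^*u\in\mathcal V$ with $0\le u\le u_0$ and $P^*((u_0-u)^2|x')\le\omega^2$ almost surely.

Let $\mathbb P_\theta:=\rho\otimes P_\theta$ and
$$R(x):=\frac{v^*(x)}{v_\theta(x)},\qquad B(x'):=\frac{c^*(x')}{c_\theta(x')},\qquad\vartheta:=\frac RB=\frac{d\mathbb P^*}{d\mathbb P_\theta}.$$
The approximant of $u_0=1$ satisfies $c_v\ge c^*/2$, so $\rho(B)<\infty$. Rescale $v_\theta$ so that $\rho(B)=1$. Then $\mathbb E_B[Y]:=\mathbb P^*[BY]=\mathbb P_\theta[B\vartheta Y]$ is the expectation under a probability measure.

Define
$$\tau:=\min(\vartheta-1,2),\qquad\Gamma:=\begin{cases}(\vartheta-1)^2,&\vartheta\le3,\\ \vartheta+1,&\vartheta>3,\end{cases}\qquad\mathcal X:=\mathbb P_\theta[B\Gamma]<\infty.$$
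We have $\vartheta\tau=\Gamma+\vartheta-1$, $\vartheta\tau^2\le4\Gamma$ and $\mathbb P_\theta[B(\vartheta-1)]=0$. Therefore
$$\mathbb E_B[\tau]=\mathcal X,\qquad\mathbb E_B[\tau^2]\le4\mathcal X,\qquad\mathbb E_B[(1\pm g)\tau]\ge\pm\mathbb P_\theta[Bg(\vartheta-1)].\tag{2.3}$$

*Step 1: stationarity.* Since $\eta(v/v_\theta)=\mathbb E_B[u\vartheta]$ and $\rho(c_v/c_\theta)=\mathbb E_B[u]$, inequality (2.1) gives $\mathbb E_B[u(\vartheta-1)]\le\frac32\gamma$. Write $\vartheta-1=\tau+(\vartheta-3)_+$, and apply the Cauchy–Schwarz inequality to $\mathbb E_B[(u_0-u)\tau]$. This yields
$$\mathbb E_B[u_0\tau]+\mathbb E_B[u(\vartheta-3)_+]\le\tfrac32\gamma+2\omega\mathcal X^{1/2}\le\tfrac32\gamma+2\omega^2+\tfrac12\mathcal X.\tag{2.4}$$
Taking $u_0=1$ shows that $\mathcal X\le4\varepsilon^2$, so the right side of (2.4) is at most $4\varepsilon^2$. Taking $u_0=1\pm g$ and using (2.3), we get
$$|\mathbb P_\theta[Bg(\vartheta-1)]|\le4\varepsilon^2.\tag{2.5}$$

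*Step 2: $B$ is close to one.* Let $u$ be the approximant of $1$, and let $E:=\{u\ge1/2\}$. Then $\mathbb E_B[1_{E^c}]\le4\omega^2$. Since $(\sqrt\vartheta-1)^2\le\tau^2+(\vartheta-3)_+$, (2.3) and (2.4) give
$$\mathbb P^*\big[(\sqrt R\,1_E-\sqrt B)^2\big]\le4\mathcal X+2\,\mathbb E_B[u(\vartheta-3)_+]+4\omega^2\le20\varepsilon^2.$$
Because $\rho(B)=1$, it follows from (2.2) that
$$S:=\rho\big((\sqrt B-1)^2\big)\le2\operatorname{Var}_\rho(\sqrt B)\le40\varepsilon^2/\lambda.$$

*Step 3: removing $B$.* Let $t(x'):=\|P^*(\cdot|x')-P_\theta(\cdot|x')\|_{\rm tv}=P_\theta((1-\vartheta)_+|x')$. Then $t\le1$ and $\rho(Bt^2)\le\mathcal X$. From the identity $B-1=2\sqrt B(\sqrt B-1)-(\sqrt B-1)^2$ we obtain
$$|\mathbb P_\theta[(B-1)g(\vartheta-1)]|\le\rho(|B-1|\,t)\le2(S\mathcal X)^{1/2}+S\le66\varepsilon^2/\lambda.$$
Now $\mathbb P_\theta[g(\vartheta-1)]=\eta(g)-\rho P_\theta(g)$, so this and (2.5) prove the first bound as $\omega\downarrow\omega(g)$. For the second, take $g=0$ and use $\rho(t)\le S^{1/2}+\mathcal X^{1/2}\le9\varepsilon\lambda^{-1/2}$. ∎

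The second bound shows that every stationary fit is accurate when the dictionary is rich enough. No global minimization is required.

### 2.3 A dictionary on products of affine subspaces and spheres

For an integer $J\ge1$ we take
$$e_y(x):=\exp\{-\tfrac J2|x-y|^2\},\qquad y\in J^{-1}\mathbb Z^m.\tag{2.6}$$
The spherical coordinates of $y$ are restricted to $[-2,2]$, and its affine coordinates to $[-\sqrt J-1,\sqrt J+1]$. On a sphere, $e_y$ is proportional to the tilt $e^{\langle Jy,\cdot\rangle}$. On an affine piece, $e_ye^{-|z|^2/2}$ is Gaussian. So these components belong to the family of [1]. There are $K\le CJ^{3d/2}$ of them, and $K\le CJ^d$ when there is no affine piece.

The $r$-tube of $\mathsf M$ is the set $\{x+\zeta:x\in\mathsf M,\ \zeta\in\mathbb C^m,\ |\zeta|_\infty<r\}$. For a function $g$ holomorphic on the tube, $\|g\|_r$ is its supremum norm there. We write $h\in\mathcal A(r,A)$ if $h$ is holomorphic on the tube, positive on $\mathsf M$, and satisfies $|h(x+\zeta)|\le Ah(x)$ for all such $x$ and $\zeta$.

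For such a function, the Schwarz lemma gives $|h(x+\zeta)/h(x)-1|\le(A+1)|\zeta|_\infty/r$. Hence the class is stable under positive mixtures and, after changing $(r,A)$, under products and quotients. Moreover $\log h$ is Lipschitz on $\mathsf M$. In particular, if $\nu(h)=1$, then
$$C^{-1}e^{-C|x|}\le h(x)\le Ce^{C|x|},\qquad x\in\mathsf M.\tag{2.7}$$

**Lemma 2.2.** *There are $c,C>0$, depending only on $(r,A,d)$, with the following property. For every $h\in\mathcal A(r,A)$ and every $J$, some $v\in\mathcal V$ satisfies $v\le h$ on $\mathsf M$, and $v\ge(1-Ce^{-cJ})h$ on $\{|z|_\infty\le\sqrt J\}$.*

The proof is in Appendix A.

## 3 The Light Filter with a Stopping Rule

We now specify the algorithm with $N\ge3$ particles, on products of spheres. It is Algorithm 1 of [1], with the gap as the stopping rule of the optimizer.

### 3.1 One level

Let $J:=\lceil C_1\log N\rceil$, where $C_1$ is a large enough constant. Let $\mathcal P_J$ be the set of mixtures with at most $C_0J^d$ components and with tilts $|b|\le C_0J$. The constant $C_0$ is chosen so that $\mathcal P_J$ contains $\mathcal V\setminus\{0\}$.

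The particles start as independent draws from $\pi_0$. Their empirical law at time $n$ is denoted by $\pi_n^N$. Step $n$ has three parts.

1. For each $i$, independently, generate a weighted draw $(Z^i,W^i)$ from $X_{n-1}^i$, as in (R3) below. Set $\widetilde\eta_n:=\sum_iW^i\delta_{Z^i}/\sum_iW^i$.
2. Find any $v_{\theta_n}\in\mathcal P_J$ whose gap for the pair $(\pi_{n-1}^N,\widetilde\eta_n)$ is at most $1/N$.
3. Draw $X_n^i$ from $P_{\theta_n}(\cdot|X_{n-1}^i)$, with fresh independent uniform variables $U_n^i$.

The rule in part 2 can always be met. The loss is scale invariant and continuous on the simplex of weights of the dictionary, and a minimizer on that simplex has gap zero.

### 3.2 Two levels

We parametrize each sphere by hyperspherical angles, with fixed poles and a fixed cut. For a density $h$ with respect to $\nu$, let $T(h,U)$ be the point obtained by drawing the angles in turn, each by inversion of its conditional distribution function. Part 3 uses this map. It depends on the parameters only through the density that they define.

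The filters at levels $l$ and $l-1$ share the variables $U_n^i$ and the randomness of the weighted draws. Their fits may be run separately, from unrelated starting points.

**Lemma 3.1.** *Let $h$ and $h^*$ be positive continuous probability densities on a product of spheres, and suppose that $\log h^*$ is $\Lambda$-Lipschitz. Then*
$$\mathbb E|T(h,U)-T(h^*,U)|^2\le C\,\mathsf H(h,h^*)^2,\qquad\mathsf H(h,h^*)^2:=\int(\sqrt h-\sqrt{h^*})^2d\nu,$$
*where $C$ depends only on $\Lambda$ and $d$.*

The proof is in Appendix B. The lemma asks for no quantitative regularity of $h$, which will be the fitted density.

## 4 Bias and Variance Analysis

### 4.1 A second-order bound for the population filter

Let $\gamma_p$, $\omega_p$ and $\lambda_p$ be the quantities of Section 2 for the fit at time $p$, with any dictionary. For a bounded function $h$ on $\mathsf M_p$, set
$$\mathcal E_p(h):=\frac{70}{\lambda_p}\ \inf_{a>0,\ a\ge2\|h\|_\infty}a\big\{\omega_p(h/a)^2+\gamma_p\big\},$$
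with $\mathcal E_p:=\infty$ if $\lambda_p=0$. The test function propagated back to time $p$ is
$$h_{p,n}:=\frac{G_{p,n}}{\widehat\pi_p(G_{p,n})}\big\{P_{p,n}\varphi-\Phi_{p,n}(\eta_p)(\varphi)\big\}.$$

**Theorem 4.1.** *Assume (F), and suppose that $w_k$ is positive and bounded above for each $k\ge2$. For every $n\ge1$ and every bounded measurable $\varphi$,*
$$|\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le\sum_{p=1}^n\min\Big\{\operatorname{osc}(h_{p,n})\,(\delta_p/2)^{1/2},\ \mathcal E_p(h_{p,n})\Big\}.$$
*Moreover, $\operatorname{osc}(h_{p,n})\le\operatorname{osc}(\varphi)\,\mathrm D(P_{p,n})\,\sup G_{p,n}/\widehat\pi_p(G_{p,n})$.*

*Proof.* Since $\eta_p(h_{p,n})=0$, telescoping gives
$$\widehat\pi_n(\varphi)-\pi_n(\varphi)=\sum_{p=1}^n\{\Phi_{p,n}(\widehat\pi_p)-\Phi_{p,n}(\eta_p)\}(\varphi)=\sum_{p=1}^n(\widehat\pi_p-\eta_p)(h_{p,n}).\tag{4.1}$$
Data processing and Pinsker's inequality give $\|\widehat\pi_p-\eta_p\|_{\rm tv}\le(\delta_p/2)^{1/2}$, which is the first entry of the minimum. The second entry is Proposition 2.1, applied to $h_{p,n}/a$. Finally, the constant $\Phi_{p,n}(\eta_p)(\varphi)$ lies between the infimum and the supremum of $P_{p,n}\varphi$. This gives the bound on the oscillation. ∎

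**Comparison with (1.1).** The first entry of the minimum already implies (1.1). To compare the two entries, suppose that the dictionary approximates $v^*$ with uniform relative error $\omega\le1/2$. The best fit then has $\delta_p=O(\omega^2)$, and (1.1) yields a bias of order $\omega$. If the perturbed potentials are approximated equally well, the second entry yields order $\omega^2$ for a stationary fit.

### 4.2 Explicit rates, uniformly in time

From now on we use the dictionary (2.6), and $\pi_0$ is carried by a manifold $\mathsf M_0$ of the same kind as the others. We assume that there are constants $r$ and $A$ such that the following hold for all $n\ge1$.

> **(R1)** For each $x'\in\mathsf M_{n-1}$, we have $f_n(\cdot|x')\in\mathcal A(r,A)$, $A^{-1}\le w_n(x')\le A$ and $|\psi_n(x')|\le A$.
>
> **(R2)** For each bounded measurable $\chi$ on $\mathsf M_n$, we have $\|Q_n\chi\|_r\le A\|\chi\|_\infty$.

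The constants $c$, $C$ and $\varrho\in(0,1)$ below depend only on the constants in the assumptions and on $d$, $C_0$ and $C_1$. Let $\bar\omega_J$ be the supremum of $\omega(g)$ over all times $n$, all sources $\rho$ on $\mathsf M_{n-1}$ with target $\Phi_n(\rho)$, and all $g$ with $\|g\|_r\le1/2$.

**Lemma 4.2.** *Assume (R1).*

1. *For each such source the bridge exists, and $\lambda\ge c$. Moreover, $\bar\omega_J\le Ce^{-cJ}$.*
2. *For $p\le n$, we have $g_{p,n}\le C$ and $\mathrm D(P_{p,n})\le\varrho^{n-p}$.*
3. *Assume also (R2). For $p<n$ and any probability measure $\mu$ on $\mathsf M_p$,*
$$\|G_{p,n}\|_r\le C\inf G_{p,n},\qquad\big\|G_{p,n}\{P_{p,n}\varphi-\Phi_{p,n}(\mu)(\varphi)\}\big\|_r\le C\varrho^{n-p}\operatorname{osc}(\varphi)\inf G_{p,n}.$$

*Proof.* (1) The density of $\eta=\Phi_n(\rho)$ belongs to $\mathcal A(r,A)$. By (2.7) and the bound on $\psi_n$, the independent coupling has finite relative entropy with respect to the reference. The bridge therefore exists [1, Prop. 2.1]. Its marginal constraint reads
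$$v^*(x)=\frac{d\eta}{d\nu_n}(x)\Big/\int\frac{e^{\langle\psi_n(x'),x\rangle}}{c^*(x')}\rho(dx').\tag{4.2}$$
The denominator is a positive mixture of exponentials with bounded exponents. So $v^*$, the functions $v^*(1\pm g)$, and the densities of $P^*(\cdot|x')$ all lie in one class $\mathcal A(r',A')$, which does not depend on $\rho$ or $n$.

By (2.7), $P^*(\cdot|x')\ge c\,\mu_0$ for a probability measure $\mu_0$ that does not depend on $x'$. Thus $\mathbb P^*\ge c\,\rho\otimes\mu_0$, and $\lambda\ge c$. Also by (2.7), $P^*(|z|_\infty>\sqrt J\,|\,x')\le Ce^{-cJ}$. Lemma 2.2 now gives the bound on $\bar\omega_J$.

(2) By (2.7), the ratio of $q_k(\cdot|x_1)$ to $q_k(\cdot|x_2)$ is bounded in $L^2(q_k(\cdot|x_2))$, uniformly in $k$, $x_1$ and $x_2$. For $G=G_{p+1,n}$ we deduce that
$$q_{p+1}G(x_1)\le C\{q_{p+1}(G^2)(x_2)\}^{1/2}\le C\,g_{p+1,n}^{1/2}\;q_{p+1}G(x_2).$$
Hence $g_{p,n}\le CA^2g_{p+1,n}^{1/2}$. Since $g_{n,n}=1$, the ratios $g_{p,n}$ are bounded.

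The kernel $P_{p,n}$ is the product, over $p<k\le n$, of the kernels $q_k(dx|x')G_{k,n}(x)/q_kG_{k,n}(x')$. Each of them dominates $q_k/g_{k,n}$, and hence dominates $c\,e^{-C|x|}\nu_k(dx)$. This gives the geometric bound.

(3) Apply (R2) to $G_{p+1,n}$ and to $G_{p+1,n}\{P_{p+1,n}\varphi-\Phi_{p,n}(\mu)(\varphi)\}$. Then use (2) and the inequality $\inf G_{p,n}\ge A^{-1}\inf G_{p+1,n}$. ∎

**Corollary 4.3.** *Assume (R1), and suppose that every fit has gap at most $\gamma$. Then*
$$\sup_n\|\widehat\pi_n-\pi_n\|_{\rm tv}\le C(\bar\omega_J^2+\gamma)^{1/2}.$$
*If (R2) also holds, then for every $n$,*
$$|\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le C\|\varphi\|_r\,(\bar\omega_J^2+\gamma),$$
*and, for every bounded measurable $\varphi$,*
$$|\widehat\pi_n(\varphi)-\pi_n(\varphi)|\le\operatorname{osc}(\varphi)\big\{(\delta_n/2)^{1/2}+C(\bar\omega_J^2+\gamma)\big\}.$$
*Here $\bar\omega_J\le C\exp(-cK^{2/(3d)})$. On products of spheres, the exponent $2/(3d)$ can be replaced by $1/d$.*

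*Proof.* For the first bound, insert the total variation estimate of Proposition 2.1 into (4.1), and use Lemma 4.2(1)–(2).

For the other two, Lemma 4.2(3) gives $\|h_{p,n}\|_r\le C\varrho^{n-p}\operatorname{osc}(\varphi)$ when $p<n$. Choosing $a=2\|h_{p,n}\|_r$ in $\mathcal E_p$, we find that these terms sum to at most $C\operatorname{osc}(\varphi)(\bar\omega_J^2+\gamma)$. The remaining function is $h_{n,n}=\varphi-\eta_n(\varphi)$. We bound its term by the second entry of the minimum in Theorem 4.1 for the second claim, and by the first entry for the third. ∎

Thus the errors of earlier fits enter only at second order, even for a discontinuous test function.

### 4.3 The filter with $N$ particles

In the rest of this section, every $\mathsf M_n$ is a product of spheres. We add an assumption on the fitting draws.

> **(R3)** Given $x'$, the weighted draw satisfies $A^{-1}\le W\le A$ and $\mathbb E[W\chi(Z)]=Q_n\chi(x')$ for all bounded $\chi$.

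Put $\epsilon_N:=N^{-1}(\log N)^{d+1}$.

**Theorem 4.4.** *Assume (R1)–(R3). For all $n\ge1$, $N\ge3$ and $\|\varphi\|_r\le1$,*
$$|\mathbb E\,\pi_n^N(\varphi)-\pi_n(\varphi)|\le C\epsilon_N,\qquad\mathbb E|\pi_n^N(\varphi)-\pi_n(\varphi)|^2\le C/N.$$

The proof is in Appendix C. Its main step, Lemma C.1, shows that the fitted bridge reproduces the weighted averages $\widetilde\eta_n(g)$ up to an error of order $\epsilon_N$.

**The first-order bound cannot give this rate.** Consider Gaussian transitions, with $Z\sim q_n(\cdot|x')$ and $W=w_n(x')$. Let $\varphi$ be analytic and nonconstant on $\mathsf M_n$, and let $\delta_n$ be the fitting error for the source $\pi_{n-1}^N$.

Given the particles, $\widetilde\eta_n(\varphi)-\Phi_n(\pi_{n-1}^N)(\varphi)$ is centered. Its variance is at least $c_\varphi/N$ and its fourth moment is $O(N^{-2})$, so its mean absolute value is at least $c_\varphi'N^{-1/2}$. Lemma C.1 and Pinsker's inequality then give $\mathbb E\,\delta_n^{1/2}\ge c_\varphi''N^{-1/2}$ for large $N$. A bound in terms of $\delta_n^{1/2}$ therefore stays at order $N^{-1/2}$ or above, while the bias of the algorithm, averaged over its fits, is $O(\epsilon_N)$.

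### 4.4 Variance of the coupled increments

Primes now denote level $l-1$, and unprimed objects belong to level $l$. We suppose that (R1)–(R3) hold at all levels with the same constants, together with the following condition on the discretization.

> **(R4)** For all $x_1,x_2\in\mathsf M_{n-1}$, the coupled weighted draws started from $x_1$ and $x_2$ satisfy
> $$\|f_n(\cdot|x_1)-f_n'(\cdot|x_2)\|_\infty+|\psi_n(x_1)-\psi_n'(x_2)|+\|W-W'\|_{L^2}+\|Z-Z'\|_{L^2}\le A(|x_1-x_2|+\Delta_l).$$
> The initial pairs of particles are independent and identically distributed, with $\|X_0-X_0'\|_{L^2}\le A\Delta_l$.

This condition does not involve the fits.

**Theorem 4.5.** *Assume (R1)–(R4). For each $n$ there is a constant $C_n$ such that, for all $l\ge1$, $N\ge3$ and $\|\varphi\|_r\le1$,*
$$\mathbb E\Big|\big(\pi_n^{[l],N}-\pi_n^{[l-1],N}\big)(\varphi)-\big(\pi_n^{[l]}-\pi_n^{[l-1]}\big)(\varphi)\Big|^2\le C_n\Big(\frac{\Delta_l^2}{N}+\epsilon_N^2\Big).$$

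The proof is in Appendix C. In particular, $N$ times the variance of the increment has upper limit at most $C_n\Delta_l^2$ as $N\to\infty$. In the same limit, [1, Cor. 4.6] gives a lower bound of order $\Delta_l$ for maximally coupled resampling, under a nondegeneracy condition.

**Number of simulated time steps.** Suppose that the discretization bias is $O(\Delta_L^\alpha)$ with $\alpha\ge1$, and that a weighted draw at level $l$ takes $\Delta_l^{-1}$ time steps. For a tolerance $\epsilon$, choose $\Delta_L\asymp\epsilon^{1/\alpha}$ and
$$N_l:=\big\lceil\epsilon^{-2}\Delta_l^{3/2}+\epsilon^{-1}|\log\epsilon|^{d+1}(\Delta_l/\Delta_L)^{1/2}\big\rceil.$$
By Theorems 4.4 and 4.5 and the triangle inequality, the multilevel estimator has root-mean-square error at most
$$C\epsilon+C_n\epsilon\sum_{l\le L}\big\{\Delta_l^{1/4}+(\Delta_L/\Delta_l)^{1/2}\big\}=O(\epsilon).$$
The fitting bias is included in this error. The estimator uses $O(\epsilon^{-2}+\epsilon^{-1-1/\alpha}|\log\epsilon|^{d+1})$ time steps, which is $O(\epsilon^{-2})$ when $\alpha>1$. This count leaves out the work of fitting the bridges and of sampling from them.

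## 5 Examples

In both examples, the centers, radii and offsets of the manifolds are bounded over the times considered.

**Gaussian transitions.** Let the transition be $\mathcal N(F_n(x'),\Omega_n)$. As in [1], $\Omega_n$ is block diagonal and isotropic on the spherical blocks. Suppose that its eigenvalues stay in a compact subset of $(0,\infty)$. Then $f_n(x|x')=\exp\{\langle\psi_n(x'),x\rangle+\ell_n(x')\}$, where $\psi_n$ and $\ell_n$ are polynomials in $F_n(x')$.

Condition (R1) holds if the maps $F_n$ are uniformly bounded on $\mathsf M_{n-1}$. This is the time-uniform form of the sufficient condition for (W) given in [1]. Condition (R2) holds if these maps extend to uniformly bounded holomorphic maps on a tube.

On products of spheres, take $Z=T(q_n(\cdot|x'),U)$ and $W=w_n(x')$. Then (R3) holds. Condition (R4) follows from Lemma 3.1 when $F_n$ and $\Omega_n$ change by $O(\Delta_l)$ between levels. This covers the Ornstein–Uhlenbeck tests on spheres of [1, §5.4], started at the first observation. The filter at that time is a von Mises–Fisher law, which can be sampled with $T$.

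**Nonlinear diffusions.** On products of spheres, consider the drift $\mu(x)=\mathsf Bx+\nabla\mathsf A(x)$ with unit noise, as in [1, §5.5]. The reference is the transition $\tilde f$ of the linear diffusion, which we assume to be isotropic. Suppose that $\mathsf A$ and
$$V:=\tfrac12\big(|\mu|^2-|\mathsf Bx|^2+\operatorname{tr}\nabla^2\mathsf A\big)$$
are bounded and holomorphic on a strip around $\mathbb R^d$. An example is $\mathsf A(x)=e^{-|x|^2}$.

Draw $Z$ from the normalized restriction of $\tilde f(\cdot|x')$, and let $\tilde w(x')$ be the mass of that restriction. Draw a bridge $\xi$ of the linear diffusion from $x'$ to $Z$, and set
$$W=\tilde w(x')\exp\Big\{\mathsf A(Z)-\mathsf A(x')-\Delta_l\sum_{0\le k<2^l}V(\xi_{k\Delta_l})\Big\}.$$
The level-$l$ transition is the one defined by these draws. The bridge $\xi$ is a linear function of its endpoints plus an independent centered Gaussian process. So $W$ is bounded above and below, and it is holomorphic and Lipschitz in the endpoints. This gives (R1)–(R3).

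For (R4) it remains to compare the levels. The error of the Riemann sum equals $\int_0^1\kappa(s)\,dV(\xi_s)$, where $\kappa$ is deterministic and $|\kappa|\le\Delta_l$. The first two derivatives of $V$ are bounded, and the drift of $\xi$ at time $s$ has $L^2$ norm $O((1-s)^{-1/2})$. By Itô's formula, the error is $O(\Delta_l)$ in $L^2$, uniformly in the endpoints.

## 6 Discussion

Stationarity of the mixture weights makes the light filter more accurate on smooth test functions than its fitting error suggests. The two levels stay coupled because each fit is close to its own exact bridge, and exact bridges depend regularly on their marginals.

The results have the following limits.

- The gain requires the optimizer to reach a small gap. We do not bound the number of iterations this takes, so we do not claim a total computing time of order $\epsilon^{-2}$.
- Theorem 4.1 allows unbounded features, but we estimate $\omega$ and $\lambda$ only for bounded ones. The rates therefore do not cover the switching-sensor test of [1].
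- The results for $N$ particles are proved on products of spheres and for analytic test functions. The constant in Theorem 4.5 may grow with $n$.
- The constants deteriorate with the dimension and with the concentration of the transitions. We have run no numerical experiments.

## Appendix A. Proof of Lemma 2.2

We may assume that $J$ is large, since otherwise $v=0$ works. By the Schwarz lemma, there is $a\in(0,1/4]$ such that $|h(x+\zeta)/h(x)-1|\le1/2$ for $x\in\mathsf M$ and $|\zeta|_\infty\le4a$. Let $\mathfrak g$ be the density of $\mathcal N(0,J^{-1}I_m)$, and define
$$H(y):=\int_{[-a,a]^m}h(y+is)\,\mathfrak g(s)\,ds.$$
Let $x\in\mathsf M$. On the set $|\operatorname{Re}w|_\infty\le2a$, $|\operatorname{Im}w|_\infty\le a$, the function $w\mapsto H(x+w)$ is holomorphic, has nonnegative real part, and is bounded by $\frac32h(x)$.

For $y\in J^{-1}\mathbb Z^m$ within sup-distance $2a$ of $\mathsf M$, put $\alpha_y:=J^{-m}\operatorname{Re}H(y)\ge0$. For the other lattice points, put $\alpha_y:=0$. We claim that
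$$\sum_y\alpha_y\,\mathfrak g(x-y)=h(x)\{1+O(e^{-cJ})\},\qquad\text{uniformly in }x\in\mathsf M.\tag{A.1}$$
Fix $x$. Choose a box $I$ with $[-a,a]^m\subset I\subset[-2a,2a]^m$, such that the faces of $x+I$ lie halfway between lattice hyperplanes.

*The integral.* We have
$$\int_IH(x+w)\mathfrak g(w)\,dw=\int_I\int_{[-a,a]^m}h(x+w+is)\,\mathfrak g(w)\mathfrak g(s)\,ds\,dw.$$
The domain contains the polydisc $|w+is|_\infty\le a$, whose complement has Gaussian mass at most $me^{-Ja^2/2}$. The Gaussian weight is rotation invariant in each complex coordinate. By the mean value property, the integral equals $h(x)\{1+O(e^{-cJ})\}$.

*The lattice sum.* We replace the integral by the lattice sum one coordinate at a time. Let $F$ be the integrand as a function of $w_j$, and let $q:=e^{2\pi iJ(x_j+w_j)}$. By the residue theorem, the difference between the sum and the integral is
$$\int_{\mathcal C_+}F\,\frac{q}{1-q}\,dw_j+\int_{\mathcal C_-}F\,\frac{q^{-1}}{1-q^{-1}}\,dw_j.$$
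Here $\mathcal C_\pm$ join the ends of $I_j$ along the upper and lower boundaries of the rectangle $|\operatorname{Im}w_j|\le a/2$.

On the vertical sides, $q$ is negative, so the fractions are bounded by one. There the Gaussian factor is at most $\sqrt J\,e^{-3Ja^2/8}$. On the horizontal sides, the fractions are at most $2e^{-\pi aJ}$, while the Gaussian factor grows by $e^{Ja^2/8}$ relative to the real axis. The Gaussian sums and integrals in the other coordinates are bounded. The total error is therefore $O(e^{-cJ})h(x)$.

*The remaining points.* Since $\log h$ is Lipschitz on $\mathsf M$, we have $\alpha_y\le CJ^{-m}e^{C|y-x|}h(x)$. So the lattice points outside $x+I$ contribute $O(e^{-cJ})h(x)$. Taking real parts proves (A.1).

Now divide the sum by $1+Ce^{-cJ}$, and delete the terms that are not in the dictionary. The result belongs to $\mathcal V$ and is at most $h$. If $|z|_\infty\le\sqrt J$, no term with $y\in x+I$ has been deleted, which gives the lower bound. ∎

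## Appendix B. Proof of Lemma 3.1

Under $\nu$, the angles are independent. Each has an even density $\varpi$ on an interval contained in $[-\pi,\pi]$, either constant or proportional to a power of the cosine. In both cases $\varpi$ is nonincreasing on the positive half of the interval. The map from the angles to the manifold is Lipschitz, so it is enough to compare the angles.

*One angle.* Let $p$ and $p^*$ be positive continuous densities with respect to $\varpi$, with $c\le p^*\le C$. Write $\mathsf H$ for their Hellinger distance, and set
$$\mathsf m:=\int(p-4p^*)_+\,\varpi\le4\mathsf H^2,\qquad\tilde p:=\min(p,4p^*)+\mathsf m\,p^*.$$
Then $\tilde p$ is a probability density within total variation $\mathsf m$ of $p$, so $W_2(p,\tilde p)\le C\mathsf H$. Also, $\|\tilde p-p^*\|_{L^2(\varpi)}\le C\mathsf H$.

Let $F$ be the difference between the distribution functions of $\tilde p$ and $p^*$. Apply the Cauchy–Schwarz inequality between $x$ and the nearer endpoint. By the monotonicity of $\varpi$, this gives $F(x)^2\le\pi\,\varpi(x)\|\tilde p-p^*\|_{L^2(\varpi)}^2$.

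Along $p_s:=(1-s)p^*+s\tilde p$, the quantiles move with velocity $-F/(p_s\varpi)$. The squared $L^2$ norm of this velocity is
$$\int\frac{F^2}{p_s\varpi}\,dx\le\frac{C\mathsf H^2}{1-s}.$$
Integrating its square root over $s\in[0,1]$ gives $W_2(\tilde p,p^*)\le C\mathsf H$. Hence $W_2(p,p^*)\le C\mathsf H$, and in one dimension this distance is attained by inversion with a common uniform variable.

*Several angles.* Let $t$ and $t^*$ be the angles drawn from $h$ and $h^*$. Write $h_j$ and $h_j^*$ for the conditional densities of the $j$-th angle given the previous ones. The density $h_j^*$ is bounded above and below, and its logarithm is Lipschitz in the conditioning variables.

Compare $h_j(\cdot|t_{<j})$ with $h_j^*(\cdot|t_{<j})$, and then the latter with $h_j^*(\cdot|t^*_{<j})$. The one-angle bound gives
$$\mathbb E|t_j-t_j^*|^2\le C\,\mathbb E\,\mathsf H\big(h_j(\cdot|t_{<j}),h_j^*(\cdot|t_{<j})\big)^2+C\,\mathbb E|t_{<j}-t^*_{<j}|^2.$$
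The first expectation equals $\mathsf H(h_{\le j},h_{<j}h_j^*)^2$, where $h_{\le j}$ and $h_{<j}$ are marginal densities. By the triangle inequality and data processing, it is at most $4\mathsf H(h,h^*)^2$. Induction on $j$ gives the result. ∎

## Appendix C. Proofs for Sections 4.3 and 4.4

Let $\mathcal F_p$ be the history up to the particles at time $p$. In this appendix, $\eta_p:=\Phi_p(\pi_{p-1}^N)$ and $\widehat\pi_p:=\pi_{p-1}^NP_{\theta_p}$, and $P^*$ is the bridge from $\pi_{p-1}^N$ to $\eta_p$.

### C.1 One step with weighted draws

**Lemma C.1.** *Assume (R1) and (R3). For each $k\ge1$ and each $\mathcal F_{p-1}$-measurable $g$ with $\|g\|_r\le1/2$,*
$$\big\|\widehat\pi_p(g)-\widetilde\eta_p(g)\big\|_{L^k}+\Big\|\frac1N\sum_i\mathsf H\big(P_{\theta_p}(\cdot|X_{p-1}^i),P^*(\cdot|X_{p-1}^i)\big)^2\Big\|_{L^k}\le C(k)\,\epsilon_N.$$

*Proof.* We condition on $\mathcal F_{p-1}$, omit the index $p$, and use the notation of the proof of Proposition 2.1 with $\rho=\pi_{p-1}^N$. There is no affine piece. So Lemma 2.2 provides $v=v^*u\in\mathcal V$ with $0\le u_0-u\le\omega$ everywhere, and $\omega^2\le C/N$ when $C_1$ is large.

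*Step 1: control of $R$ and $B$.* The reference kernel is bounded above and below. Hence $P_\theta(\cdot|x_1)\le CP_\theta(\cdot|x_2)$ for all $x_1,x_2$, whatever the fit. Since $B=P_\theta R$ and $\rho(B)=1$, we have $C_B^{-1}\le B\le C_B$ for a constant $C_B$. Moreover,
$$|B(x_1)-B(x_2)|\le C\,B(x_2)\,P_\theta\big(|\vartheta-1|\,\big|\,x_2\big).$$
Integrate in $x_2$, and use $\mathbb P_\theta[B|\vartheta-1|]=2\,\mathbb P_\theta[B(1-\vartheta)_+]\le2\mathcal X^{1/2}$. This gives
$$\sup|B-1|\le C\mathcal X^{1/2}.\tag{C.1}$$
Put $\bar R:=\min(R,3C_B)$. Treating the cases $\vartheta\le3$ and $\vartheta>3$ separately, we find $|\bar R-1|\le C(|B-1|+|\tau|)$. By (2.3) and (C.1),
$$\|\bar Ru-u_0\|_{L^2(\eta)}\le C(\mathcal X^{1/2}+\omega).\tag{C.2}$$

*Step 2: a uniform deviation bound.* For a fixed function $\chi$ bounded by a constant, consider $\sum_iW^i\{\chi(Z^i)-\eta(\chi)\}$. Its terms are independent and bounded, its mean is zero, and its variance is at most $CN\eta(\chi^2)$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
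$$|(\widetilde\eta-\eta)(\chi)|\le C\big\{\|\chi\|_{L^2(\eta)}(s/N)^{1/2}+s/N\big\}.$$

We need this bound for the functions $\bar Ru-u_0$, simultaneously over all $v_\theta\in\mathcal P_J$ normalized by $\rho(B)=1$. Normalize $v^*$ by $\nu(v^*)=1$. Then $\nu(v_\theta)$ is bounded above and below. Since $J\asymp\log N$, the values of the components and the sum of the weights lie between $N^{-C}$ and $N^C$.

Round the $O(J^d)$ parameters to a grid of mesh $N^{-C'}$, with $C'$ large. This changes $\log v_\theta$ by at most $1/N$, and $\bar Ru-u_0$ by at most $C/N$. The grid has at most $N^{CJ^d}$ points. By a union bound, there is a random variable $\mathcal Z\ge0$ such that $\mathbb P(\mathcal Z^2>C\epsilon_N+Cs/N)\le e^{-s}$ for all $s>0$, and
$$|(\widetilde\eta-\eta)(\bar Ru-u_0)|\le\mathcal Z\,\|\bar Ru-u_0\|_{L^2(\eta)}+\mathcal Z^2\tag{C.3}$$
for all these fits and for the three choices of $u_0$.

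*Step 3: stationarity.* The stopping rule gives $\widetilde\eta(\bar Ru)\le\widetilde\eta(Ru)\le(1+N^{-1})\,\mathbb E_B[u]$. On the other hand,
$$\mathbb E_B[u(1+\tau)]=\mathbb P^*[u\min(R,3B)]\le\eta(\bar Ru).$$
Therefore $\mathbb E_B[u\tau]\le\frac3{2N}+(\eta-\widetilde\eta)(\bar Ru)$. Using (2.3), (C.2) and (C.3), we obtain
$$\mathbb E_B[u_0\tau]\le(\eta-\widetilde\eta)(u_0)+\tfrac3{2N}+2\omega\mathcal X^{1/2}+C\mathcal Z(\mathcal X^{1/2}+\omega)+\mathcal Z^2.$$
The choice $u_0=1$ gives $\mathcal X\le C(N^{-1}+\mathcal Z^2)$. Since $(\sqrt\vartheta-1)^2\le\Gamma$ and $B\ge C_B^{-1}$, this proves the Hellinger bound.

The choices $u_0=1\pm g$ give
$$\big|\mathbb P_\theta[Bg(\vartheta-1)]-(\eta-\widetilde\eta)(g)\big|\le C(N^{-1}+\mathcal Z^2).$$
By (C.1), deleting the factor $B$ changes the first term by at most $C\mathcal X$. That term then becomes $\eta(g)-\widehat\pi(g)$, and the lemma follows from the tail bound on $\mathcal Z^2$. ∎

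### C.2 Proof of Theorem 4.4

Let $g$ be $\mathcal F_{p-1}$-measurable with $\|g\|_r\le1$, and split
$$(\pi_p^N-\eta_p)(g)=(\pi_p^N-\widehat\pi_p)(g)+(\widehat\pi_p-\widetilde\eta_p)(g)+(\widetilde\eta_p-\eta_p)(g).$$

- Given the past and the fit, the first term is an average of independent, centered, bounded variables.
- The second term is $O(\epsilon_N)$ in $L^4$, by Lemma C.1.
- The third term is a conditionally centered average divided by $N^{-1}\sum_iW^i$. Replacing this denominator by its conditional mean changes the expectation by $O(1/N)$.

Consequently,
$$\|(\pi_p^N-\eta_p)(g)\|_{L^4}\le CN^{-1/2},\qquad|\mathbb E(\pi_p^N-\eta_p)(g)|\le C\epsilon_N.\tag{C.4}$$
The same bounds hold at $p=0$, with $\eta_0:=\pi_0$.

Telescoping as in (4.1), we have
$$\pi_n^N(\varphi)-\pi_n(\varphi)=\sum_{p=0}^n\frac{a_p}{1+b_p},$$
where
$$a_p:=\frac{(\pi_p^N-\eta_p)\big(G_{p,n}\{P_{p,n}\varphi-\Phi_{p,n}(\eta_p)(\varphi)\}\big)}{\eta_p(G_{p,n})},\qquad b_p:=\frac{(\pi_p^N-\eta_p)(G_{p,n})}{\eta_p(G_{p,n})}.$$
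The test functions in $a_p$ and $b_p$ are $\mathcal F_{p-1}$-measurable. Lemma 4.2 and (C.4) give $1+b_p\ge c$ and
$$\|a_p\|_{L^4}\le C\varrho^{n-p}N^{-1/2},\qquad|\mathbb Ea_p|\le C\varrho^{n-p}\epsilon_N,\qquad\|b_p\|_{L^4}\le CN^{-1/2}.$$
Summing over $p$ proves
$$\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_{L^4}\le CN^{-1/2}.\tag{C.5}$$
The bias bound follows from the identity $a_p/(1+b_p)=a_p-a_pb_p/(1+b_p)$ and the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Theorem 4.5

Constants may now depend on $n$. We write $\Delta:=\Delta_l$.

*Step 1: the paired particles stay close.* Let $d_p^2:=\mathbb E\,N^{-1}\sum_i|X_p^i-X_p'^i|^2$, and put $\mathsf s:=\Delta+N^{-1}\sum_i|X_{p-1}^i-X_{p-1}'^i|$.

By (4.2), the exact potential $v^*$ is a fixed point of the Sinkhorn map
$$\mathcal S(v):=\frac{d\eta_p}{d\nu_p}\Big/\frac1N\sum_i\frac{e^{\langle\psi_p(X_{p-1}^i),\cdot\rangle}}{c_v(X_{p-1}^i)}.$$
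Likewise, $v^{*\prime}$ is a fixed point of the map $\mathcal S'$ of level $l-1$. Birkhoff's theorem [15] states that an integral operator whose kernel lies between two positive constants contracts the distance $\operatorname{osc}\log(v/\tilde v)$, by a factor less than one that depends only on the ratio of these constants. So $\mathcal S'$ is a strict contraction for this distance, uniformly in the particles.

By (R4), $\operatorname{osc}\log(\mathcal S(v^*)/\mathcal S'(v^*))\le C\mathsf s$. It follows that $\operatorname{osc}\log(v^*/v^{*\prime})\le C\mathsf s$, and hence
$$\mathsf H\big(P^*(\cdot|X_{p-1}^i),P^{*\prime}(\cdot|X_{p-1}'^i)\big)\le C\big(\mathsf s+|X_{p-1}^i-X_{p-1}'^i|\big).$$

The exact conditional densities have uniformly Lipschitz logarithms, by the proof of Lemma 4.2. Apply Lemma 3.1 three times: between the fitted and exact bridges at each of the two levels, and between the two exact bridges. Together with Lemma C.1, this gives $d_p^2\le C(d_{p-1}^2+\Delta^2+\epsilon_N)$. Therefore
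$$d_p^2\le C(\Delta^2+\epsilon_N),\qquad p\le n.\tag{C.6}$$

*Step 2: linearization.* For a deterministic $\varphi$ with $\|\varphi\|_r\le C$, write $e_p(\varphi):=(\pi_p^N-\pi_p)(\varphi)$ and
$$\tilde\varphi:=\frac{\varphi-\pi_p(\varphi)}{\pi_{p-1}(w_p)},$$
so that $\pi_{p-1}(Q_p\tilde\varphi)=0$. The difference $\widetilde\eta_p(\varphi)-\pi_p(\varphi)$ is the ratio of $N^{-1}\sum_iW^i\tilde\varphi(Z^i)$ to $N^{-1}\sum_iW^i/\pi_{p-1}(w_p)$. By (C.5) and (R2), the numerator is $O(N^{-1/2})$ in $L^4$, and so is the denominator minus one. The denominator is also bounded below. With Lemma C.1, we conclude that
$$e_p(\varphi)=e_{p-1}(Q_p\tilde\varphi)+I_p+S_p+O_{L^2}(\epsilon_N),\tag{C.7}$$
where
$$I_p:=\frac1N\sum_i\big\{W^i\tilde\varphi(Z^i)-Q_p\tilde\varphi(X_{p-1}^i)\big\},\qquad S_p:=(\pi_p^N-\widehat\pi_p)(\varphi).$$

*Step 3: comparison of the levels.* Call a pair $(\varphi,\varphi')$ *close* if both functions have norm $\|\cdot\|_r$ at most $C$, and
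$$|\varphi(x_1)-\varphi'(x_2)|\le C(|x_1-x_2|+\Delta)\qquad\text{for all }x_1,x_2.$$
The pair $(\varphi,\varphi)$ of the theorem is close, by Cauchy's estimates. By (R2) and (R4), the kernels $(Q_p,Q_p')$ map close pairs to close pairs.

Starting from the initial coupling, an induction on the ratio $\pi_p(\varphi)=\pi_{p-1}(Q_p\varphi)/\pi_{p-1}(w_p)$ shows that $|\pi_p(\varphi)-\pi_p'(\varphi')|\le C\Delta$ for every close pair. So $(\tilde\varphi,\tilde\varphi')$ and $(Q_p\tilde\varphi,Q_p'\tilde\varphi')$ are close as well.

For a close pair, $I_p-I_p'$ is an average of centered terms that are independent given $\mathcal F_{p-1}$. The same is true of $S_p-S_p'$, given the past and the two fits. By (R4) and (C.6),
$$\mathbb E|I_p-I_p'|^2+\mathbb E|S_p-S_p'|^2\le\frac CN\big(\Delta^2+d_{p-1}^2+d_p^2\big)\le C\Big(\frac{\Delta^2}N+\epsilon_N^2\Big).$$
At time zero, $\mathbb E|e_0(\varphi)-e_0'(\varphi')|^2\le C\Delta^2/N$. Subtracting (C.7) at the two levels and arguing by induction on $p$ proves the theorem. ∎
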